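\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\LA}{\left\langle}
\newcommand{\RA}{\right\rangle}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\tb}{\bar\theta}
\newcommand{\pd}[1]{\frac{\partial}{\partial #1}}

\begin{document}

\begin{center}
{\large\bf Supersymmetric matrix models and super-Virasoro constraints}

\vspace{12pt}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We construct a supersymmetric matrix model which sums over surfaces of all genera and obeys super-Virasoro constraints. It is the model of Ambj\o rn, Makeenko and Zarembo with a rectangular superfield, whose fermionic part is a single row, and with the symmetry reduced by two further single-trace terms. At every finite $N$ its perturbative partition function is the unique normalised solution of $\cN=2$ Ramond constraints. We also write the $\cN=1$ supereigenvalue model exactly as a matrix integral with a polynomial single-trace action, whose quadratic part is degenerate. Finally we show that the whole free energy of the $\cN=1$ model is the sum of the closed diagrams with at most two odd vertices in a model with a square superfield.
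\end{abstract}

\section{Introduction}

Random matrices owe their place in two-dimensional quantum gravity to two facts \cite{gravity}. The Feynman diagrams of the Hermitian matrix model are discretized surfaces, and its Schwinger--Dyson equations are Virasoro constraints, with generators built from a free field whose modes are the couplings and the derivatives with respect to them \cite{virasoro}. The two descriptions meet in the Jacobian $\prod_{i<j}(\lambda_i-\lambda_j)^2$ for the passage from the matrix to its eigenvalues.

For supergravity only the second description has been available. Alvarez-Gaum\'e, Itoyama, Ma\~nes and Zadra \cite{aimz} postulated a superconformal analogue of the Jacobian and defined the {\em supereigenvalue model}
\begin{equation}\label{zs}
Z_S=\int\prod_{i=1}^{n}d\lambda_i\,d\theta_i\,
\prod_{i<j}(\lambda_i-\lambda_j-\theta_i\theta_j)\,
\exp\sum_i\bigl[-V(\lambda_i)+\Xi(\lambda_i)\theta_i\bigr].
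\end{equation}
Here $n$ is even, while the $\theta_i$ and the coefficients of $\Xi(x)=\sum_{k\ge0}\xi_kx^k$ are Grassmann odd. This integral obeys the $\cN=1$ super-Virasoro constraints. It has been solved to all genera \cite{becker,plefka,bo}, and it has chiral, Ramond and $\cN=2$ relatives \cite{ap,ramond,ik}; see also the recent work \cite{hh}. Takama \cite{takama} lifted it to an integral over matrices by means of a weight function built for that purpose. What has been missing is an ordinary matrix model, with a polynomial single-trace action and a diagrammatic expansion, which obeys such constraints \cite{plefka,ap,ss}. The matrix models dual to type 0 strings \cite{type0} do not address this question, since they have no odd couplings.

A candidate was proposed by Ambj\o rn, Makeenko and Zarembo \cite{amz}. They used the superfield of \cite{mp},
\begin{equation}
W=(B,F),\qquad \bar W=(B^\dagger,\bar F),\qquad \bar WW=B^\dagger B+\bar FF,
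\end{equation}
where $B$ is a complex matrix and $F$ a Grassmann matrix. For square matrices and the action $\tr V(\bar WW)$ they showed that the partition function equals one, and that the propagator counts branched polymers. They asked whether models of this type can be associated with super-Riemann surfaces, and suggested reducing the symmetry so that more graphs survive. Makeenko \cite{makeenko} took the presence of a super-Virasoro algebra as the test. He conjectured that the Ramond algebra is realized as $N\to\infty$, with an action that contains odd couplings.

In this paper we give a model of this type which passes the test at every finite $N$. Let $B$ have $R$ rows and $N$ columns, and let $F$ have {\em one} row and $N$ columns. The model is
\begin{equation}\label{z}
Z=\frac1{Z_0}\int dW\,d\bar W\,
\exp\Bigl(-\tr\bigl[V(\bar WW)+U(B^\dagger B)
+\Xi(B^\dagger B)\,\bar FF\,\bar\Xi(\bar WW)\bigr]\Bigr),
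\end{equation}
\begin{equation}\label{pot}
V(x)=x-\sum_{k\ge1}\bar t_kx^k,\quad U(x)=-\sum_{k\ge1}t_kx^k,\quad
\Xi(x)=\sum_{k\ge0}\xi_kx^k,\quad \bar\Xi(x)=\sum_{k\ge0}\bar\xi_kx^k .
\end{equation}
The couplings $t_k,\bar t_k$ are even and $\xi_k,\bar\xi_k$ are odd; barred and unbarred couplings are independent. We regard $Z$ as a formal power series in them, normalised by the Gaussian integral $Z_0$.

We prove that $Z$ obeys the $\cN=2$ Ramond constraints, which contain the $\cN=1$ ones, and that it is determined by them. For $R\ge N$ it reduces to an integral over $N$ points of the $\cN=2$ superline, on which $B^\dagger B$ and $\bar WW$ become the two chiral coordinates. To our knowledge this is the first matrix model with a Gaussian term and polynomial single-trace vertices that obeys super-Virasoro constraints in the free-superfield form of \cite{aimz}. The generators are not those of the particular ansatz in \cite{makeenko}, and they require $F$ to be a single row.

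The plan is as follows. In section 2 we state the constraints and show that they have at most one normalised solution. In section 3 we compute the Jacobian of a companion model. In section 4 we deduce the constraints and the supereigenvalue form of (\ref{z}). Section 5 describes the surfaces. Section 6 returns to the $\cN=1$ model (\ref{zs}) and gives two matrix representations of it. One is exact but has a degenerate quadratic part. The other is a sum over closed surfaces and is exact to second order in the odd couplings. In section 7 we discuss what remains open.

\section{Super-Virasoro constraints}

We keep a sign $s=\pm1$ in the formulas. The model (\ref{z}) has $s=-1$, and the other sign is needed in the proof. Define bosonic modes by
\begin{equation}\label{a}
\begin{aligned}
a_k&=\pd{t_k}, & a_0&=N, & a_{-k}&=k(\bar t_k-\delta_{k1}),\\
\bar a_k&=\pd{\bar t_k}, & \bar a_0&=R+s, & \bar a_{-k}&=k\,t_k
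\end{aligned}\qquad(k\ge1),
\end{equation}
and fermionic modes, with left derivatives, by
\begin{equation}\label{psi}
\psi_k=\pd{\xi_k},\quad \psi_{-k-1}=-\bar\xi_k,\quad
\bar\psi_{k+1}=-\pd{\bar\xi_k},\quad \bar\psi_{-k}=\xi_k\qquad(k\ge0).
\end{equation}
The nonzero brackets are $[a_m,\bar a_n]=m\delta_{m+n,0}$ and $\{\psi_m,\bar\psi_n\}=\delta_{m+n,0}$. With sums over all integers $m$, put
\begin{align}
G^+_n&=\sum_m\psi_m\bar a_{n-m}+sn\,\psi_n,\qquad
G^-_n=\sum_m\bar\psi_ma_{n-m}+sn\,\bar\psi_n,\label{G}\\
L_n&=\sum_m:\!a_m\bar a_{n-m}\!:
+\sum_m\Bigl(\frac n2-m\Bigr):\!\psi_m\bar\psi_{n-m}\!:
+\frac{sn}2(a_n+\bar a_n),\\
J_n&=\sum_m:\!\psi_m\bar\psi_{n-m}\!:+\,s(a_n-\bar a_n)+\frac12\delta_{n0}.
\end{align}
Normal ordering puts derivatives to the right. These operators are the standard free-field realization of the $\cN=2$ superconformal algebra \cite{mss}, in the Ramond sector and with central charge $c=-3$. The constant $c/24$ has been subtracted from $L_0$. In particular
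\begin{equation}\label{alg}
\begin{gathered}
\{G^+_m,G^-_n\}=L_{m+n}+\frac{m-n}2J_{m+n}-\frac{m^2}2\delta_{m+n,0},
\qquad\{G^\pm_m,G^\pm_n\}=0,\\
[L_m,G^\pm_n]=\Bigl(\frac m2-n\Bigr)G^\pm_{m+n},\qquad
[J_m,G^\pm_n]=\pm G^\pm_{m+n}.
\end{gathered}
\end{equation}
The $G_n=G^+_n+G^-_n$ generate the $\cN=1$ Ramond algebra, with $\{G_m,G_n\}=2L_{m+n}$ for $m,n\ge0$. Up to a constant, $J_0$ is the charge
\[
Q=\sum_k\Bigl(\bar\xi_k\pd{\bar\xi_k}-\xi_k\pd{\xi_k}\Bigr).
\]

\begin{theorem}\label{main}
For all $N,R\ge1$ the formal series {\rm(\ref{z})} satisfies, with $s=-1$,
\begin{equation}\label{con}
G^\pm_nZ=L_nZ=0\quad(n\ge0),\qquad J_nZ=0\quad(n\ge1),\qquad QZ=0 .
\end{equation}
Every formal power series in the couplings that satisfies these equations is a constant multiple of $Z$.
\end{theorem}

The equation $QZ=0$ holds because the odd couplings enter (\ref{z}) only through the products $\xi_k\bar\xi_l$. By (\ref{alg}), the equations for $L_n$ and $J_n$ follow from those for $G^\pm_n$. These will be proved in section 4.

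Here we prove uniqueness. Give $\bar t_k$ degree $k$, and give $t_k,\xi_k,\bar\xi_k$ degree $k+\frac12$. Then $\psi_m$ lowers the degree by $m+\frac12$ and $\bar\psi_m$ lowers it by $m-\frac12$. The mode $\bar a_m$ lowers it by at most $m$. Apart from the constant $-1$ in $a_{-1}$, the mode $a_m$ lowers it by at most $m+\frac12$. Hence
\[
G^-_n=\pd{\bar\xi_n}+\cdots,\qquad
L_n=-\pd{\bar t_{n+1}}+\cdots,\qquad
J_{n+1}=s\pd{t_{n+1}}+\cdots\qquad(n\ge0),
\]
where in each case the omitted terms lower the degree by less than the term shown. The homogeneous part of lowest degree of a nonzero solution is therefore independent of all $\bar\xi_k$, $\bar t_k$ and $t_k$. It is annihilated by $Q$, so it is independent of the $\xi_k$ as well. Thus a solution without constant term vanishes, and uniqueness follows.

\section{Mapping on supereigenvalues}

Write $X=B^\dagger B$ and $Y=X+E$, and consider
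\begin{equation}\label{zpm}
Z_s=\LA\exp\tr\Bigl[\sum_kt_kX^k+\sum_k\bar t_kY^k
+s\,\Xi(X)\,E\,\bar\Xi(Y)\Bigr]\RA ,
\end{equation}
where the average has the Gaussian weight $e^{-\tr X-\tr E}$. For $s=-1$ we take $E=\bar FF$, so that $Z_{-1}=Z$. For $s=1$ we take $E=qq^\dagger$, with $q\in\mathbb C^N$ a commuting vector. This section treats $s=1$.

For even variables $x_i,y_i$ and odd variables $\theta_i,\tb_i$, $1\le i\le N$, set
\begin{equation}
z_{ij}=y_j-x_i-\theta_i\tb_j,\qquad
\cS=\sum_i\bigl[-U(x_i)-V(y_i)+\Xi(x_i)\theta_i+\bar\Xi(y_i)\tb_i\bigr].
\end{equation}
Acting on $e^{\cS}$, the derivatives with respect to $t_k,\bar t_k,\xi_k,\bar\xi_k$ insert, respectively,
\begin{equation}
p_k=\sum_ix_i^k,\qquad\bar p_k=\sum_iy_i^k,\qquad
\pi_k=\sum_i\theta_ix_i^k,\qquad\bar\pi_k=\sum_i\tb_iy_i^k .
\end{equation}

\begin{lemma}\label{jac}
Let $R\ge N$, and let $\Omega$ be the region $0<x_1<y_1<\dots<x_N<y_N$. Up to a nonzero factor independent of the couplings,
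\begin{equation}\label{eig1}
Z_1\propto\int_\Omega\prod_idx_i\,dy_i\,d\theta_i\,d\tb_i\;
\prod_ix_i^{R-N}\prod_{i,j}z_{ij}\;e^{\cS}.
\end{equation}
\end{lemma}

\begin{proof}
Introduce a Grassmann row $\bar\eta$ and column $\eta$ with weight $e^{-\bar\eta\eta}$, so that $\LA\bar\eta_i\eta_j\RA=-\delta_{ij}$. Then
\begin{equation}\label{hs}
\exp\tr\bigl[\Xi(X)\,qq^\dagger\,\bar\Xi(Y)\bigr]
=\LA\exp\sum_k\bigl(\xi_k\,\bar\eta X^kq+\bar\xi_k\,q^\dagger Y^k\eta\bigr)\RA_\eta .
\end{equation}
Let $u_i$ and $v_j$ be orthonormal eigenvectors of $X$ and $Y$, with increasing eigenvalues $x_i$ and $y_j$. Put $C_{ij}=1/(y_j-x_i)$.

The bosonic Jacobian is the familiar one for a perturbation of rank one \cite{rank1}. The measure $dB\,dq$ induces
\[
\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{R-N}dx_i\,dw_i,\qquad w_i=|u_i^\dagger q|^2 .
\]
We discard the null set where some $w_i$ vanishes or two $x_i$ coincide. The identity $\prod_j(u-y_j)/\prod_i(u-x_i)=1-\sum_iw_i/(u-x_i)$ gives
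\[
w_i=-\frac{\prod_j(x_i-y_j)}{\prod_{k\ne i}(x_i-x_k)},\qquad
\frac{\partial w_i}{\partial y_j}=w_iC_{ij}.
\]
It maps the positive $w$'s bijectively onto the $y$'s with $(x,y)\in\Omega$. The measure thus becomes
\begin{equation}\label{bos}
|\det C|\,\prod_{i,j}|y_j-x_i|\,\prod_ix_i^{R-N}dx_i\,dy_i .
\end{equation}

Now define the odd variables
\begin{equation}
\theta_i=(\bar\eta u_i)(u_i^\dagger q),\qquad
\tb_j=(q^\dagger v_j)(v_j^\dagger\eta).
\end{equation}
Then $\bar\eta X^kq=\pi_k$ and $q^\dagger Y^k\eta=\bar\pi_k$. The matrix elements of $Y-X=qq^\dagger$ give
\[
u_i^\dagger v_j=(u_i^\dagger q)\,C_{ij}\,(q^\dagger v_j).
\]
The left side is a unitary matrix. Hence $\det C\ne0$, the change of odd variables is invertible, and
\[
\bar\eta\eta=\sum_{i,j}\theta_iC_{ij}\tb_j,\qquad
e^{-\bar\eta\eta}=\prod_{i,j}\frac{z_{ij}}{y_j-x_i}.
\]
The normalised average in (\ref{hs}) is the Berezin integral over $\theta,\tb$ with this weight, divided by $\pm\det C$. This cancels the determinant in (\ref{bos}) and leaves $\prod z_{ij}$. All signs are constant because $\Omega$ is connected.
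\end{proof}

\section{Schwinger--Dyson equations and change of statistics}

For a polynomial $f$ consider the odd vector fields
\begin{equation}
D^+_f=\sum_i\Bigl(f(x_i)\theta_i\pd{x_i}+f(y_i)\pd{\tb_i}\Bigr),\qquad
D^-_f=\sum_i\Bigl(f(y_i)\tb_i\pd{y_i}+f(x_i)\pd{\theta_i}\Bigr).
\end{equation}
They generate the $\cN=2$ superconformal transformations. With $f_{ij}=(f(y_j)-f(x_i))/(y_j-x_i)$ one has
\begin{equation}\label{cov}
D^+_fz_{ij}=f_{ij}\,\theta_i\,z_{ij},\qquad
D^-_fz_{ij}=f_{ij}\,\tb_j\,z_{ij}.
\end{equation}

Let $\Phi$ be the integrand of (\ref{eig1}). Each of its Taylor coefficients is a polynomial times $e^{-\sum y_i}$. The expressions
\[
D^+_f\Phi+\sum_if'(x_i)\theta_i\Phi,\qquad
D^-_f\Phi+\sum_if'(y_i)\tb_i\Phi
\]
are total derivatives. The walls $x_i=y_j$ give no boundary terms, since $\theta_iz_{ij}$ and $\tb_jz_{ij}$ vanish there. The wall $x_1=0$ matters only for the first expression, and gives nothing if $f(0)=0$.

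For $n\ge0$, take $f=x^{n+1}$ in the first expression and $f=x^n$ in the second. By (\ref{cov}), the following two insertions in (\ref{eig1}) integrate to zero:
\begin{gather}
\sum_kkt_k\pi_{k+n}-\sum_k\bar\xi_k\bar p_{k+n+1}
+\sum_{m=0}^{n}\pi_m\bar p_{n-m}+(R-N)\pi_n+(n+1)\pi_n,\label{sd1}\\
\sum_kk(\bar t_k-\delta_{k1})\bar\pi_{k+n-1}-\sum_k\xi_kp_{k+n}
+\sum_{m=0}^{n-1}\bar\pi_mp_{n-1-m}+n\bar\pi_{n-1}.\label{sd2}
\end{gather}
Since $p_0=\bar p_0=N$, these are the insertions produced by $G^+_n$ and $-G^-_n$ with $s=1$. Therefore
\begin{equation}\label{plus}
G^\pm_nZ_1=0\qquad(n\ge0,\ R\ge N).
\end{equation}

To pass to the fermionic row we use the duality $N\to-N$ between commuting and anticommuting variables \cite{negative}. Consider a product of $r$ traces of words in $X$ and $E$, with $\ell$ letters in all. Let $\gamma$ be the permutation of the letters whose cycles are the traces. Wick's theorem gives the Gaussian average of this product as
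\begin{equation}\label{wick}
\sum_\tau N^{\#(\gamma\tau)}\,R^{\#\tau_X}\,s^{\#\tau_E}.
\end{equation}
Here $\tau=(\tau_X,\tau_E)$ permutes the letters $X$ among themselves and the letters $E$ among themselves, and $\#$ counts cycles. The formula holds for both values of $s$, since a closed fermion loop has weight $-1$.

It follows that the coefficients of $Z_s$ are polynomials in $N$ and $R$. So (\ref{plus}) holds identically in $N$ and $R$, including negative values. Multiplicativity of the signature gives
\[
\#(\gamma\tau)+\#\tau\equiv\ell+r\pmod 2 .
\]
Reversing the signs of $N$, $R$ and $s$ in (\ref{wick}) is thus the same as multiplying each trace of length $k$ by $(-1)^{k+1}$. Consequently
\begin{equation}\label{dual}
Z_{-1}(N,R;t,\bar t,\xi,\bar\xi)=Z_1(-N,-R;t',\bar t',\xi',\bar\xi'),
\end{equation}
where
\[
t'_k=(-1)^{k+1}t_k,\quad\bar t'_k=(-1)^{k+1}\bar t_k,\quad
\xi'_k=(-1)^{k+1}\xi_k,\quad\bar\xi'_k=(-1)^k\bar\xi_k .
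\]
Each of the modes $a_m,\bar a_m,\psi_m,\bar\psi_m$ belonging to the right side of (\ref{dual}) is $(-1)^{m+1}$ times the corresponding mode for the left side. This includes the zero modes and the shift in $a_{-1}$. The operators (\ref{G}) with $s=1$ therefore become $(-1)^n$ times those with $s=-1$. Hence $G^\pm_nZ=0$ for $n\ge0$, and Theorem~\ref{main} is proved.

As a check, the coefficient of $\bar\xi_0$ in $G^+_1Z_s$ at zero couplings is
\begin{equation}\label{check}
\frac{R+2s}{s}\LA\tr XE\RA+\frac1s\LA\tr E\,\tr Y\RA-\LA\tr Y^2\RA=N(1-s^2).
\end{equation}
We have written $1/s$ for the coefficient of the odd vertex, so that the calculation applies to any number $-s$ of fermionic rows. It shows that these operators single out one row.

The supersymmetric model has a supereigenvalue form of its own.

\begin{theorem}\label{eig}
For $R\ge N$, up to a nonzero factor independent of the couplings, the formal series {\rm(\ref{z})} is
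\begin{equation}\label{eig2}
Z\propto\int_{x_i>0}\prod_{i=1}^Ndx_i\,d\theta_i\,d\tb_i\;
\prod_ix_i^{R-N}\prod_{i\ne j}z_{ij}\;e^{\cS},\qquad y_i=x_i+\theta_i\tb_i .
\end{equation}
\end{theorem}

\begin{proof}
By (\ref{cov}) the fields $D^\pm_f$ are tangent to the locus $z_{11}=\dots=z_{NN}=0$. In the coordinates $(x,\theta,\tb)$ of one point they restrict to
\[
f(x)\theta\,\partial_x+\bigl(f(x)+f'(x)\theta\tb\bigr)\partial_{\tb}
\qquad\text{and}\qquad f(x)\,\partial_\theta .
\]
Both have zero divergence. We repeat the derivation of (\ref{sd1}) and (\ref{sd2}) with the same choices of $f$; again the walls $x_i=0$ give nothing. The last terms, $(n+1)\pi_n$ and $n\bar\pi_{n-1}$, came from the divergences and are now absent. Omitting the factors $z_{ii}$ subtracts the same terms once more. We obtain the operators (\ref{G}) with $s=-1$.

The integral is also annihilated by $Q$, because its measure is invariant under $\theta\to\kappa\theta$, $\tb\to\kappa^{-1}\tb$. By Theorem~\ref{main} it is a multiple of $Z$. The multiple is not zero, since inserting $\pi_0\cdots\pi_{N-1}\bar\pi_0\cdots\bar\pi_{N-1}$ at zero couplings gives
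\[
\pm\int\prod_{i<j}(x_i-x_j)^4\prod_ix_i^{R-N}e^{-x_i}dx_i\ne0 .\qedhere
\]
\end{proof}

In (\ref{eig2}), $(x_i,\theta_i)$ and $(y_i,\tb_i)$ are the chiral and antichiral coordinates of a point of the $\cN=2$ superline, and $z_{ij}$ is the superconformal distance. Traces of $B^\dagger B$ are the power sums of the $x_i$, and traces of $\bar WW$ are those of the $y_i$.

The Neveu--Schwarz sector is obtained by replacing $B^\dagger B$ in (\ref{zpm}) by a Hermitian matrix $X$, with Gaussian weight $\exp(-\tr X^2/2\sigma-\tr E)$. In (\ref{a}) one then puts
\[
\bar a_0=N+s,\qquad\bar a_{-k}=k\bigl(t_k+\delta_{k1}-\delta_{k2}/2\sigma\bigr).
\]
Lemma~\ref{jac} holds with $R=N$, with this shift of the $t_k$, and without the wall $x_1=0$. We may therefore also use $D^+_f$ with $f=1$. In (\ref{wick}), $\tau_X$ becomes a pairing and $R$ is replaced by $\sigma$, so the duality now reverses $N$, $\sigma$ and $s$. The rest of the argument is unchanged. It gives $G^+_nZ=0$ for $n\ge-1$ and $G^-_nZ=0$ for $n\ge0$. After the spectral flow $G^\pm_n\to G^\pm_{n\pm1/2}$ \cite{flow}, these are the Neveu--Schwarz constraints $G^\pm_rZ=0$, $r\ge-\frac12$.

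\section{Surfaces and branched polymers}

To display the topological expansion, replace $\tr$ by $(N/\alpha)\tr$ in (\ref{z}). This only rescales $W$ and the couplings. Every vertex is a single trace, so $\log Z$ is a sum over connected oriented ribbon graphs. A face carries a column index, a row index of $B$, or the row index of $F$. The respective weights are $N$, $R$ and $-1$.

At fixed $R/N$, Euler's formula shows that a graph of genus $h$ with $b$ fermionic faces is proportional to
\begin{equation}
(-1)^b\,N^{2-2h-b}.
\end{equation}
The fermionic faces thus count as boundaries, and the odd couplings sit on them. The graphs with $b=0$ are obtained by setting $F=0$. They are all the graphs of the complex matrix model with potential $U+V$. Surfaces of every genus therefore survive, and for $R=N$ the closed ones have the known critical behaviour of that model \cite{gravity,virasoro}.

The branched polymers of \cite{amz} belong to the same family. If $U$ and the odd couplings vanish, each row face may be bosonic or fermionic and has total weight $R-1$. For $R=1$ this is zero, as it is for square matrices. Then $Z=1$, and only graphs with a single row face contribute to $\LA\tr B^\dagger B\RA$. That face has weight $1$ here and weight $N$ in the square model. Hence $\LA\tr B^\dagger B\RA$ at $R=1$ equals, for every $N$, the propagator $\LA N^{-1}\tr B^\dagger B\RA$ of \cite{amz}. Moreover, for $R=1$ and $U=0$,
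\[
G^+_0=-\sum_k\bar\xi_k\,\pd{\bar t_{k+1}} .
\]
The Ward identity $\LA\tr(\bar WW)^k\RA=0$ of \cite{amz} is thus a special case of the lowest Ramond constraint.

\section{The $\cN=1$ supereigenvalue model}

We now show that (\ref{zs}) is itself a matrix integral with a polynomial action. Take a real square superfield: a real $n\times n$ matrix $B$ and an $n\times n$ matrix $F$ of independent Grassmann variables. Write
\[
B=M+K,\qquad F=\Psi+\chi,
\]
where $M,\Psi$ are symmetric and $K,\chi$ are antisymmetric.

\begin{theorem}\label{n1}
Let $n$ be even, let $V$ be a real polynomial of positive even degree with positive leading coefficient, and let $\Xi$ be a polynomial with odd coefficients. Then
\begin{equation}\label{mat1}
\int dB\,dF\,\exp\Bigl(-\tr\bigl[V(M)-\Xi(M)\Psi+\chi[M,\Psi]
+\bigl([M,K]+\Psi K\Psi\bigr)^2\bigr]\Bigr)=c_nZ_S ,
\end{equation}
where $c_n\ne0$ depends only on $n$. The Berezin integral is taken first, and the remaining integral converges absolutely.
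\end{theorem}

\begin{proof}
The action is invariant under conjugation by $O\in O(n)$. So is $dF$, because conjugation has determinant $(\det O)^{2n}=1$. We may therefore diagonalize $M$. With $\lambda_{ij}=\lambda_i-\lambda_j$, this produces the Jacobian $\prod_{i<j}|\lambda_{ij}|$.

For diagonal $M$ we have $\tr\chi[M,\Psi]=-2\sum_{i<j}\lambda_{ij}\chi_{ij}\Psi_{ij}$. Integration over $\chi$ gives a constant times $\prod_{i<j}\lambda_{ij}\Psi_{ij}$. Integration over the $\Psi_{ij}$ with $i<j$ then leaves $\prod_{i<j}\lambda_{ij}$, and replaces $\Psi$ elsewhere by ${\rm diag}(\theta_1,\dots,\theta_n)$.

The matrix $[M,K]+\Psi K\Psi$ is now symmetric, with entries $(\lambda_{ij}+\theta_i\theta_j)K_{ij}$. Each pair $i<j$ contributes
\begin{equation}\label{pair}
|\lambda_{ij}|\,\lambda_{ij}\int dK_{ij}\,
\bigl(1-4\lambda_{ij}K_{ij}^2\,\theta_i\theta_j\bigr)e^{-2\lambda_{ij}^2K_{ij}^2}
=\sqrt{\frac\pi2}\,\bigl(\lambda_{ij}-\theta_i\theta_j\bigr).
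\end{equation}
This is the measure in (\ref{zs}). Taken in absolute value, the two terms on the left of (\ref{pair}) integrate to $\sqrt{\pi/2}\,|\lambda_{ij}|$ and $\sqrt{\pi/2}$. What remains is bounded by a polynomial times $e^{-\sum V(\lambda_i)}$, which proves absolute convergence.
\end{proof}

The quadratic part of the action (\ref{mat1}) provides no propagators for $K$ and $F$, so it does not directly generate surfaces. For this we use a second model, with Hermitian $N\times N$ matrices $A,H$ and the complex square superfield of \cite{amz}. Put
\begin{equation}
\Lambda_j=HA^jH+B^\dagger A^jB+BA^jB^\dagger+\bar FA^jF-FA^j\bar F .
\end{equation}
Expand $2\tr(A+H)^k$ into words. In each word, pair the first letter $H$ with the second, the third with the fourth, and so on. Replace each resulting block $HA^jH$ by $\Lambda_j$. Let $P_k$ be the sum of the words in which every $H$ was paired. In the other words the last $H$ is unpaired; let $O_k(F)$ and $O_k(\bar F)$ be their sums with that letter replaced by $F$ and by $\bar F$. For example,
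\[
P_2=2\tr(A^2+H^2+2\bar WW),\qquad P_3=2\tr(A^3+3A\Lambda_0),\qquad
O_2(F)=4\tr AF,
\]
and $O_0=0$. With the Gaussian weight $e^{-P_2/2}$, define
\begin{equation}\label{mat2}
Z'=\LA\exp\Bigl(\sum_kt_kP_k+\sum_k\xi_k\Pi_k\Bigr)\RA,\qquad
\Pi_k=O_{k+1}(F)+O_k(\bar F).
\end{equation}
All fields are $N\times N$ matrices and all vertices are single traces. The diagrams are therefore closed oriented surfaces, with the usual genus counting.

\begin{theorem}\label{closed}
Let $n=2N$ and $V(x)=x^2/2-\sum t_kx^k$, and normalise $Z_S$ to one at zero couplings. As a formal series, $\log Z_S$ equals the sum of the connected diagrams of {\rm(\ref{mat2})} with at most two odd vertices. If at most three of the $\xi_k$ are nonzero, then $Z'=Z_S$.
\end{theorem}

\begin{proof}
We use the theorem of Becker and Becker and of McArthur \cite{becker}; see also \cite[section 3.2]{bo}. Let $\cF(t)$ be the logarithm of the normalised Hermitian $N\times N$ integral with weight $e^{-\tr V}$. Their theorem states that, exactly,
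\begin{equation}\label{bb}
\log Z_S=2\cF-2\sum_{k\ge0,\ l\ge1}\xi_k\xi_l\,
\frac{\partial^2\cF}{\partial t_{k+1}\,\partial t_l}.
\end{equation}

Let $\phi^a$ run over $H,B,B^\dagger,F,\bar F$. The propagators are
\[
\LA\phi^a_{ij}\phi^b_{kl}\RA=\tfrac12g^{ab}\delta_{il}\delta_{jk},
\]
where the nonzero entries of $g$ are $g^{HH}=g^{BB^\dagger}=g^{B^\dagger B}=g^{F\bar F}=1$ and $g^{\bar FF}=-1$. We have $\Lambda_j=g_{ab}\phi^aA^j\phi^b$, with $g^{ab}g_{bc}=\delta^a_c$.

As in the $O(n)$ model \cite{kostov}, the propagators and the blocks $\Lambda_j$ join into lines along which the index $a$ is transmitted. A closed line has weight $g_{ab}g^{ab}=3-2=1$. An open line between $\phi^a$ and $\phi^b$ has weight $g^{ab}$. Apart from this last factor, each Wick contraction thus has the same value as in the model with only $A$ and $H$.

That model consists of two independent Hermitian matrices $A\pm H$, each with potential $V$. Diagrams without odd vertices therefore sum to $2\cF$. Put $d_k=\tr(A+H)^k-\tr(A-H)^k$. At $\xi=0$ we get
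\[
\LA\Pi_k\Pi_l\RA=\LA d_{k+1}d_l\RA-\LA d_kd_{l+1}\RA ,
\]
where $d_0=0$ and $\LA d_kd_l\RA=2\,\partial^2\cF/\partial t_k\partial t_l$ for $k,l\ge1$. The quadratic term of $\log Z'$ is $-\frac12\sum\xi_k\xi_l\LA\Pi_k\Pi_l\RA$, which is the second term of (\ref{bb}). Terms of odd order vanish. So does every product of four or more $\xi$'s when at most three are nonzero.
\end{proof}

\section{Discussion}

By the algebraic test used in \cite{aimz,makeenko}, the question raised in \cite{amz} has a positive answer for rectangular superfields. The model (\ref{z}) has both of the properties on which the bosonic theory rests. It is a sum over surfaces with local weights, and it is the unique normalised solution of a set of super-Virasoro constraints. As in the bosonic case, the two are linked by a Jacobian.

The scope of this statement should be kept in mind. The superconformal geometry that we have exhibited is that of the eigenvalues. We have not put a super-Riemann structure on the individual diagrams, nor identified a continuum limit with a particular superstring. In (\ref{z}) the fermions live on boundaries, and (\ref{check}) shows that the same operators fail for a square fermionic matrix with $N>1$.

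For the $\cN=1$ supereigenvalue model, Theorem~\ref{n1} gives a polynomial action and Theorem~\ref{closed} gives closed surfaces with fermions in the bulk. The two use different matrix integrals, and we do not claim that the connected diagrams of (\ref{mat2}) with four or more odd vertices cancel. Whether a single model of closed surfaces reproduces (\ref{zs}) for arbitrary odd couplings remains open.

\end{document}
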